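# Finite-sample validity of Doksum's band for imperfectly ranked set samples of equal size

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-sample problems for ranked set samples in finite samples and under unknown ranking errors. The main result concerns two samples of equal size that consist of independent observations and have the same average distribution. We show that the two-sided Smirnov statistic is stochastically largest when all observations have one continuous distribution. Hence, for balanced ranked set samples with equally many measurements, the Smirnov test and Doksum's band for the shift function are valid at every tabulated level. The two samples may have different set sizes and different ranking errors. The condition of equal sizes cannot be dropped. We also compare set sizes $k$ and $k+1$ at a fixed number of measurements, when ranking is on a concomitant variable. The coverage $\pi_k$ of a band based on order statistics satisfies $\pi_{k+1}\ge\pi_k^{(k+2)/(k+1)}$, and the exponent is best possible. For Doksum's band with equal sizes, a small error probability $\alpha$ can grow only by $O(\alpha^2\log^2\alpha)/(k+1)$. The one-sided maximal errors decrease in the increasing convex order.

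**Keywords** Shift function · Imperfect ranking · Kolmogorov–Smirnov test · Non-identically distributed observations · Lorentzian polynomial · van der Waerden inequality

## 1 Introduction

Consider two populations with continuous distribution functions $F$ and $G$, and write $S(F)=\{x:0<F(x)<1\}$. They can be compared through the horizontal shift function

$$\Delta(x)=G^{-1}\circ F(x)-x,\quad x\in S(F),$$

or the vertical shift function

$$\Lambda(p)=G\circ F^{-1}(p)-p,\quad 0<p<1.$$

For simple random samples (SRS), Doksum (1974) obtained distribution-free confidence bands for $\Delta$. The standard version inverts the two-sample Smirnov test (Doksum and Sievers, 1976), and we call it Doksum's band. Its simultaneous coverage is known exactly for each sample size.

In ranked set sampling (McIntyre, 1952), each measurement comes from its own random set of $k$ units. The units are ordered by inspection, and only the one with a prescribed rank is measured. A cycle uses each of the $k$ ranks once. A balanced ranked set sample (BRSS) consists of complete cycles, while a generalized ranked set sample (GRSS) may use any list of ranks and set sizes. Ordering by inspection produces errors, and their distribution is seldom known.

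Ghosh and Tiwari (2007) found the limits of both shift processes for perfectly ranked GRSS. They showed that a BRSS has smaller limiting pointwise variances than an SRS, concluded that larger sets give narrower bands, and asked what happens under imperfect ranking.

Exact procedures have relied on one of two assumptions. The first is perfect ranking (Stokes and Sager, 1988; Bohn and Wolfe, 1992; Dümbgen and Zamanzade, 2020), and ranking errors can then inflate the level (Bohn and Wolfe, 1994). The second is that both samples share the same ranking mechanism, so that observations of equal rank can be permuted (Fligner and MacEachern, 2006; Frey and Zhang, 2019).

Without these assumptions, one has independent observations about whose distributions little is known beyond their average. Hoeffding (1956) showed that the identically distributed case is then least favourable for a single binomial count. For the supremum of an empirical process, Bretagnolle (1981) proved a comparison for expectations of convex functions. The tail bounds derived from it lose a factor $e$; see Shorack and Wellner (1986, Chap. 25) and, for a recent form, Périer et al. (2026). We know of no earlier exact comparison for the distribution of the two-sample statistic.

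Here we prove such a comparison for equal sample sizes, at every sample size and every level. It shows that ranking errors cannot push the coverage of Doksum's band below its SRS value. We then give finite-sample results on the effect of a larger set size.

The proofs use the Lorentzian polynomials of Brändén and Huh (2020). They also use the capacity method by which Gurvits (2009) generalized the van der Waerden inequality of Egorychev (1981) and Falikman (1981).

We write $x_{(1)}\le\dots\le x_{(n)}$ for the ordered coordinates of $\boldsymbol x\in\mathbb R^n$, and put $N_{\boldsymbol x}(t)=\#\{i:x_i\le t\}$. The integer part of $s$ is $\lfloor s\rfloor$ and its positive part is $s_+$. The Beta$(r,k-r+1)$ density and distribution function are $b_{r,k}$ and $B_{r,k}$.

Section 2 states the main inequality, and Sect. 3 applies it to tests and bands. Section 4 treats the set size. Section 5 contains numerical examples and Sect. 6 a discussion. Proofs are in the Appendix.

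## 2 Finite-sample properties

Let $\boldsymbol X=(X_1,\dots,X_{M_1})$ and $\boldsymbol Y=(Y_1,\dots,Y_{M_2})$ consist of mutually independent variables, with $X_i\sim F_i$ and $Y_j\sim G_j$. Put

$$\bar F=\frac1{M_1}\sum_{i=1}^{M_1}F_i,\qquad \bar G=\frac1{M_2}\sum_{j=1}^{M_2}G_j .$$

Let $\hat F$ and $\hat G$ be the empirical distribution functions. We use the same symbol for a distribution function and its measure.

In this section $M_1=M_2=n$. The Smirnov statistic, on the scale of counts, is

$$D(\boldsymbol X,\boldsymbol Y)=\sup_t|N_{\boldsymbol X}(t)-N_{\boldsymbol Y}(t)|=n\sup_t|\hat F(t)-\hat G(t)|.$$

If all $2n$ observations have the same continuous distribution, then for integers $d\ge0$ the probability that $D\le d$ is (Gnedenko and Korolyuk, 1951)

$$\gamma_n(d)=\binom{2n}{n}^{-1}\sum_{j\in\mathbb Z}(-1)^j\binom{2n}{n+j(d+1)}. \tag{1}$$

We need two functionals of finite nonnegative measures $\mu_1,\dots,\mu_n$ on $\mathbb R$. For fixed intervals $I_1,\dots,I_n$, the first is

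$$\Phi(\mu_1,\dots,\mu_n)=(\mu_1\times\dots\times\mu_n)\{\boldsymbol x:x_{(i)}\in I_i\text{ for all }i\}. \tag{2}$$

For a fixed integer $d\ge0$ and fixed finite nonnegative measures $\nu_1,\dots,\nu_n$, the second is

$$\Phi(\mu_1,\dots,\mu_n)=(\mu_1\times\dots\times\mu_n\times\nu_1\times\dots\times\nu_n)\{(\boldsymbol x,\boldsymbol y):D(\boldsymbol x,\boldsymbol y)\le d\}. \tag{3}$$

Both are symmetric and multilinear. We write $\mu^{[j]}$ for $j$ arguments equal to $\mu$. A nonnegative sequence $f$ is called log-concave if $f(j)^2\ge f(j-1)f(j+1)$ and its support is an interval.

**Lemma 1** *Let $\Phi$ be given by (2) or (3), and let $L\le n$. For any finite nonnegative measures $\mu,\mu',\mu_{L+1},\dots,\mu_n$, the sequence*

$$f(j)=\Phi(\mu^{[L-j]},\mu'^{[j]},\mu_{L+1},\dots,\mu_n),\quad 0\le j\le L,$$

*is log-concave.*

For fixed $\boldsymbol y$, the event in (3) is of the type in (2). This does not prove the second case, since mixtures of log-concave sequences need not be log-concave. The point is that, for equal sample sizes, integration over $\boldsymbol y$ is a convolution of count vectors.

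The next lemma merges two groups of observations into one identically distributed group. It is a form of Gurvits's capacity bound.

**Lemma 2** *In the setting of Lemma 1, let $L=a+b$ with integers $a,b\ge1$. Then*

$$\Phi(\mu^{[a]},\mu'^{[b]},\mu_{L+1},\dots,\mu_n)\ \ge\ \inf_{w>0}\ w^{-b}\,\Phi\Big(\Big(\frac{a\mu+bw\mu'}{L}\Big)^{[L]},\mu_{L+1},\dots,\mu_n\Big).$$

**Theorem 1** *Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent real random variables with $\bar F=\bar G$. Then, for every $n\ge1$ and every integer $d\ge0$,*

$$P\big(D(\boldsymbol X,\boldsymbol Y)\le d\big)\ \ge\ \gamma_n(d).$$

The theorem needs no continuity, and no relation between the lists $(F_i)$ and $(G_j)$ other than equality of their averages.

**Corollary 1** *Under the conditions of Theorem 1, for every integer $d\ge1$,*

$$P(D\ge d)\le2\binom{2n}{n+d}\Big/\binom{2n}{n}\le2\exp\Big(-\frac{d^2}{n+1/2}\Big).$$

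## 3 Some tests and bands

Let $F_{[r:k]}$ be the distribution of the unit judged to have rank $r$ in a set of size $k$. We make two assumptions about a BRSS. Different sets are drawn and ranked independently, and the same ranking procedure is used for all sets of a cycle. The procedure may be random and arbitrarily inaccurate. Both the procedure and the set size may change between cycles and between populations.

Ranking only permutes the units of a set, so (Dell and Clutter, 1972; Presnell and Bohn, 1999)

$$\frac1k\sum_{r=1}^kF_{[r:k]}=F.$$

Thus $\bar F=F$ and $\bar G=G$ for any two BRSS.

### 3.1 Test for equality of two distributions

**Corollary 2** *Let $\boldsymbol X$ and $\boldsymbol Y$ be independent BRSS from $F$ and $G$, with $n$ measurements each. Under $H_0:F=G$, the test that rejects when $D>d$ has rejection probability at most $1-\gamma_n(d)$, whatever the set sizes and ranking errors.*

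*Remark 1* Purely random ranking produces an SRS, so the bound is attained. The classical table therefore gives the exact size of the test over all ranking procedures.

### 3.2 Confidence band for $\Delta$

Put $Y_{(j)}=-\infty$ for $j\le0$ and $Y_{(j)}=\infty$ for $j>n$. Doksum's band is

$$Y_{(N_{\boldsymbol X}(x)-d)}-x\ \le\ \Delta(x)\ <\ Y_{(N_{\boldsymbol X}(x)+d+1)}-x\quad\text{for all }x\in S(F). \tag{4}$$

**Corollary 3** *Let $M_1=M_2=n$, and let $F$ and $G$ be continuous. Suppose that $\bar F=h\circ F$ and $\bar G=h\circ G$ for some continuous distribution function $h$ on $[0,1]$, which need not be known. Then (4) holds with probability at least $\gamma_n(d)$.*

With $h(u)=u$, this covers any two BRSS with $n$ measurements each. It also covers independent stratified samples with proportional allocation, even when the two populations are stratified differently.

Other choices of $h$ cover unbalanced designs, including nomination sampling. In that case it is enough that both samples use the same design, and that each judgment order statistic has the same distribution on the $F$-scale as on the $G$-scale.

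### 3.3 Unequal sample sizes

Theorem 1 does not extend to arbitrary pairs of sample sizes, even at small levels.

**Proposition 1** *Let $F=G$ be continuous, $M_1=1$ and $M_2=n=2m\ge4$. The test that rejects when $\sup|\hat F-\hat G|>1-2/n$ has level $4/(n+1)$ under SRS. There is a ranking procedure for which its rejection probability is strictly larger when $\boldsymbol Y$ is a BRSS with set size 2.*

## 4 Increasing the set size

To compare set sizes, we need a model that describes the ranker at all of them. Suppose each unit carries a pair $(X,V)$, where $V$ is uniform on $(0,1)$, and sets are ordered by $V$. We say that the sample is *ranked on a concomitant*. The joint distribution of $(X,V)$ is arbitrary, so perfect ranking and the model of Dell and Clutter (1972) are included. We have

$$F_{[r:k]}(x)=\int_0^1P(X\le x\mid V=v)\,b_{r,k}(v)\,\mathrm dv. \tag{5}$$

We keep $M_1=n$ fixed and compare BRSS with set sizes $k$ and $k+1$. Both designs exist exactly when $k(k+1)$ divides $n$.

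A *band event* is an event of the form

$$A=\{X_{(i)}\in I_i(\boldsymbol Y)\text{ for }i=1,\dots,n\},$$

where the $I_i(\boldsymbol Y)$ are intervals and $M_2$ is arbitrary. Event (4) is an example. So are the events that $\hat F$, $\hat G^{-1}\circ\hat F$ or $\hat G\circ\hat F^{-1}$ stays between two given functions. Thus bands of fixed width for $\Delta$ and $\Lambda$, weighted or not, are included.

For $0<\alpha<1$, define

$$\theta(\alpha)=1-\frac{\alpha\log(1/\alpha)}{1-\alpha},\qquad \kappa(\alpha)=\theta(\alpha)-1-\log\theta(\alpha).$$

As $\alpha\to0$, we have $\kappa(\alpha)\sim\frac12\alpha^2\log^2\alpha$.

**Theorem 2** *Let $\boldsymbol X$ be a BRSS ranked on a concomitant, with $n$ divisible by $k(k+1)$. Let $\pi_k$ and $\pi_{k+1}$ be the probabilities of an event $A$ when its set size is $k$ and $k+1$. The distribution of $\boldsymbol Y$ is held fixed.*

*(a) If $A$ is a band event, then*

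$$\pi_{k+1}^{1/(k+2)}\ \ge\ \pi_k^{1/(k+1)}.$$

*For no $k$ does $\pi_{k+1}\ge\pi_k^{\,\rho}$ hold for all $n$ and all band events with $\rho<(k+2)/(k+1)$.*

*(b) Suppose that $A$ is a band event not involving $\boldsymbol Y$, or that $M_2=n$ and $A$ is the event (4). If $\pi_k=1-\alpha\in(0,1)$, then*

$$\pi_{k+1}\ \ge\ (1-\alpha)\exp\Big(-\frac{\kappa(\alpha)}{k+1}\Big). \tag{6}$$

*For the event (4), the same bound holds when $\boldsymbol Y$ is also a BRSS ranked on a concomitant and both set sizes are raised together from $k$ to $k+1$.*

*Remark 2* Some loss is unavoidable for general band events. Under perfect ranking, the probability of $\{X_{(1)}>x\}$, $x\in S(F)$, strictly decreases from $k$ to $k+1$. This follows from (12) below with $w=1$ and the arithmetic–geometric mean inequality.

For one-sided errors measured by a convex loss, nothing is lost. Put

$$D^{\pm}=\sup_{x\in S(F)}\pm\big\{\hat F(x)-\hat G(x+\Delta(x))\big\}.$$

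**Theorem 3** *In the setting of Theorem 2, with any $M_2$, let $\varphi$ be nondecreasing and convex. Then $E\varphi(D^+)$ and $E\varphi(D^-)$ are no larger at set size $k+1$ than at set size $k$.*

The convexity argument behind Theorem 3 goes back to Bretagnolle (1981). What we add is a regrouping that turns one balanced design into the next. For the variance of the sample mean, monotonicity in $k$ is due to Takahasi and Wakimoto (1968).

## 5 Numerical examples

### 5.1 The smallest case

Let $n=2$ and let $F=G$ be uniform. Write $F_{1,2}(t)=t\pm a(t)$ and $G_{1,2}(t)=t\pm b(t)$. Then

$$P(X_{(2)}<Y_{(1)})=-\int_0^1(t^2-a^2)\,\mathrm d\{(1-t)^2-b^2\}.$$

Adding the same expression with $a$ and $b$ interchanged, and integrating by parts, gives

$$P(D\le1)=\frac23+2\int_0^1(a^2+b^2)\,\mathrm dt.$$

Here $\gamma_2(1)=2/3$. Perfect ranking in both samples has $a=b=t(1-t)$ and gives $4/5$.

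### 5.2 Conventional levels

Formula (1) gives $\gamma_{30}(10)>0.965$. With 30 measurements from each population, the band (4) with $d=10$ therefore has coverage above 96.5%. This holds, for instance, when one sample has ten cycles of size 3, the other has six cycles of size 5, and the rankers differ.

Table 1 evaluates the bound (6).

**Table 1** Upper bounds on the error probability at set size $k+1$ when it equals $\alpha$ at set size $k$

| $\alpha$ | $k=2$ | $k=4$ | $k=9$ |
|---|---|---|---|
| 0.10 | 0.1119 | 0.1072 | 0.1036 |
| 0.05 | 0.0544 | 0.0527 | 0.0514 |
| 0.01 | 0.0104 | 0.0103 | 0.0102 |

## 6 Discussion and conclusion

For balanced samples with equally many measurements, the Smirnov test and Doksum's band need no model for the ranking errors and no large-sample approximation. Equality of the sizes enters the proof twice. It gives the convolution structure in Lemma 1, and it makes the acceptance region invariant under exchange of the samples.

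The band (4) uses the SRS critical value, so good ranking appears as extra coverage. By Remark 1, no smaller fixed critical value is valid for all rankers. A narrower band must use assumptions or data about the ranking.

For raising both set sizes together, Theorem 1 shows that the coverage of (4) does not decrease from 1 to any $k$. For the step from $k\ge2$ to $k+1$, we have proved only the bound (6). Whether its loss term can be removed for this particular band remains open. So does the exact worst-case level for unequal sample sizes and for weighted Smirnov statistics.

## Appendix: Proofs

Let $\mathbb N=\{0,1,\dots\}$, and let $e_i$ be the $i$th unit vector. A set $J\subset\mathbb N^\ell$ is *M-convex* if, whenever $\beta,\beta'\in J$ and $\beta_i>\beta_i'$, there is $j$ with $\beta_j<\beta_j'$ and $\beta-e_i+e_j\in J$. Let $\mathcal N$ be the linear operator on polynomials with $\mathcal N(z^\beta)=z^\beta/\beta!$.

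Lorentzian polynomials form a class of homogeneous polynomials with nonnegative coefficients. The class contains zero and all linear forms with nonnegative coefficients. We use only the following results of Brändén and Huh (2020).

- **(L1)** If $J$ is M-convex, then $\mathcal N(\sum_{\beta\in J}z^\beta)$ is Lorentzian (Theorem 3.10).
- **(L2)** The class is closed under linear substitutions with nonnegative coefficients, and under the operators $\partial_c=\sum_ic_i\,\partial/\partial z_i$ with all $c_i\ge0$ (Theorem 2.10 and Corollary 2.11).
- **(L3)** If $\mathcal N(g_1)$ and $\mathcal N(g_2)$ are Lorentzian, so is $\mathcal N(g_1g_2)$ (Corollary 3.8).
- **(L4)** The polynomial $\sum_{j=0}^Lf(j)s^{L-j}t^j/\{(L-j)!\,j!\}$ is Lorentzian if and only if $f$ is log-concave (Example 2.26).

**Lemma 3** *Let $J$ consist of the vectors in $\mathbb N^\ell$ that have a given total and whose partial sums $\beta_1+\dots+\beta_a$ lie in given intervals. Then $J$ is M-convex.*

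*Proof of Lemma 3* Let $\beta,\beta'\in J$ with $\beta_i>\beta_i'$. Put $s_a=\sum_{c\le a}(\beta_c-\beta_c')$, so that $s_0=s_\ell=0$ and $s_i>s_{i-1}$.

If $s_i>0$, take the first $j>i$ with $s_j\le0$. Then $\beta_j<\beta_j'$. Passing to $\beta-e_i+e_j$ lowers the partial sums with $i\le a<j$ by one, and $s_a\ge1$ for these $a$.

Otherwise $s_{i-1}<0$. Take the last $j<i$ with $s_{j-1}\ge0$. Again $\beta_j<\beta_j'$. The move raises the partial sums with $j\le a<i$ by one, and $s_a\le-1$ for these $a$.

In both cases each new partial sum lies between those of $\beta$ and $\beta'$. Since $\beta_i\ge1$, the new vector is in $J$. □

*Proof of Lemma 1* Suppose that $\mathbb R$ is cut into $\ell$ consecutive cells, and that $\Phi$ is the integral of a function $p(\beta)$ of the vector $\beta$ of cell counts of $\boldsymbol x$. Identify each measure with its vector of cell masses, and put

$$q(z)=\sum_{\beta\in\mathbb N^\ell,\ |\beta|=n}p(\beta)\frac{z^\beta}{\beta!}.$$

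Since $\partial^\beta q=p(\beta)$ for $|\beta|=n$, we have $\Phi(\mu_1,\dots,\mu_n)=\partial_{\mu_1}\cdots\partial_{\mu_n}q$. Taylor's formula gives

$$(\partial_{\mu_{L+1}}\cdots\partial_{\mu_n}q)(s\mu+t\mu')=\sum_{j=0}^Lf(j)\frac{s^{L-j}t^j}{(L-j)!\,j!}.$$

By (L2) and (L4), it is therefore enough to show that $q$ is Lorentzian.

For (2), choose the cells, allowing single points, so that each $I_i$ is a union of consecutive cells. Then $p$ is the indicator of a set as in Lemma 3, and (L1) applies.

For (3), first restrict the supremum defining $D$ to points $t_1<\dots<t_{\ell-1}$. Use the cells $(t_{a-1},t_a]$, with $t_0=-\infty$ and $t_\ell=\infty$. Let $\boldsymbol 1=(1,\dots,1)$ and

$$J=\Big\{\gamma\in\mathbb N^\ell:\ |\gamma|=2d\ell,\ \ |\gamma_1+\dots+\gamma_a-2da|\le d\text{ for all }a\Big\}.$$

Let $\beta$ and $\eta$ be the count vectors of $\boldsymbol x$ and $\boldsymbol y$. The restricted supremum is at most $d$ exactly when $\beta-\eta+2d\boldsymbol 1\in J$. Nonnegativity of this vector is automatic, because the bounds on the partial sums give $|\beta_a-\eta_a|\le2d$.

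After integration over $\boldsymbol y$, it follows that $p(\beta)$ is the coefficient of $z^{\beta+2d\boldsymbol 1}$ in

$$g(z)=\Big(\sum_{\gamma\in J}z^\gamma\Big)\prod_{j=1}^n\Big(\sum_{a=1}^\ell\nu_{j,a}z_a\Big),$$

where $\nu_{j,a}$ is the $\nu_j$-mass of cell $a$. By Lemma 3, (L1) and (L3), $\mathcal N(g)$ is Lorentzian. By (L2), so is $q=\partial^{2d\boldsymbol 1}\mathcal N(g)$.

Now let the finite set of points increase to the rationals. By right continuity, the restricted events decrease to $\{D\le d\}$, so the corresponding sequences converge to $f$. Log-concavity, including the condition on the support, is equivalent to $f(i)f(j)\le f(i+1)f(j-1)$ for all $i<j$. It is therefore preserved in the limit. □

*Proof of Lemma 2* By multilinearity, the expression under the infimum equals

$$\sum_{j=0}^L\binom Lj\Big(\frac aL\Big)^{L-j}\Big(\frac bL\Big)^jw^{j-b}f(j). \tag{7}$$

This is an average of the numbers $w^{j-b}f(j)$, and the left side of the lemma is $f(b)$.

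Suppose $f(b)>0$. By Lemma 1 there is $w\in(0,\infty)$ with $f(b-1)\le wf(b)$ and $wf(b+1)\le f(b)$. The log-concave sequence $w^{j-b}f(j)$ then has its maximum at $j=b$, so (7) is at most $f(b)$.

If $f(b)=0$, then $f$ vanishes on one whole side of $b$. Hence (7) tends to zero as $w\to0$ or as $w\to\infty$. □

*Proof of Theorem 1* Since $\gamma_n(0)=0$, let $d\ge1$. Write $H=\bar F=\bar G$, and suppose first that $H$ is continuous. Denote the functional (3) by $\Phi(\mu_1,\dots,\mu_n;\nu_1,\dots,\nu_n)$.

Apply Lemma 2 for $m=1,\dots,n-1$ in turn, with

$$a=m,\qquad b=1,\qquad \mu=\frac1m\sum_{i\le m}w_iF_i,\qquad\mu'=F_{m+1}.$$

Here $w_1=1$, and $w_{m+1}$ is the variable introduced at step $m$. These steps merge all the $F_i$. Since $D$ is symmetric in the two samples, and the fixed measures in (3) are arbitrary, we can then merge the $G_j$ in the same way. The result is

$$P(D\le d)\ \ge\ \inf_{w,w'\in(0,\infty)^n}\ \frac{\Phi\big((\frac1n\sum_iw_iF_i)^{[n]};\ (\frac1n\sum_iw_i'G_i)^{[n]}\big)}{\prod_iw_i\prod_iw_i'}. \tag{8}$$

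To interpret the ratio, let $R_1,\dots,R_n,R_1',\dots,R_n'$ be independent and uniform on $\{1,\dots,n\}$. Given these labels, draw $X_j^0\sim F_{R_j}$ and $Y_j^0\sim G_{R_j'}$ independently. Unconditionally, the $2n$ observations are i.i.d. from $H$. Thus $A=\{D(\boldsymbol X^0,\boldsymbol Y^0)\le d\}$ has probability $\gamma_n(d)>0$.

The ratio in (8) equals $E(1_Ae^S)$, where

$$S=\sum_{j=1}^n\big(\log w_{R_j}+\log w'_{R_j'}\big)-\sum_{i=1}^n\big(\log w_i+\log w_i'\big).$$

By Jensen's inequality,

$$E(1_Ae^S)\ge\gamma_n(d)\exp E(S\mid A). \tag{9}$$

We show that $E(S\mid A)=0$. The event $A$ depends only on the ranks in the pooled sample, and these are independent of the pooled order statistics. So, for every bounded measurable $\psi$,

$$E\Big(\sum_j\psi(X_j^0)+\sum_j\psi(Y_j^0)\ \Big|\ A\Big)=2n\int\psi\,\mathrm dH. \tag{10}$$

The event $A$ is invariant under permutations within each sample and under exchange of the two samples. Hence the $2n$ terms on the left of (10) have equal conditional means. Each observation therefore has distribution $H$ given $A$.

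The label $R_j$ is conditionally independent of $A$ given $X_j^0$. It follows that $R_j$ is still uniform given $A$, and the same holds for $R_j'$. Thus $E(S\mid A)=0$ for all $w$ and $w'$, and (8) and (9) prove the theorem for continuous $H$.

For general $H$, put $U_i=H(X_i-)+\xi_i\{H(X_i)-H(X_i-)\}$, where the $\xi_i$ are independent uniform variables. Define $U_j'$ from $Y_j$ in the same way. Both new samples have the uniform distribution as their average. Almost surely $X_i=H^{-1}(U_i)$ and $Y_j=H^{-1}(U_j')$, so $D(\boldsymbol X,\boldsymbol Y)\le D(\boldsymbol U,\boldsymbol U')$. The continuous case now applies. □

*Proof of Corollary 1* The first bound follows from Theorem 1 and the reflection principle in the i.i.d. case. For $d>n$ the ratio of binomial coefficients is zero. For $d\le n$ it equals $\prod_{i=1}^d(1-s_i)/(1+s_i)$, where $s_i=(i-\frac12)/(n+\frac12)$. This is at most $\exp(-2\sum_is_i)=\exp\{-d^2/(n+\frac12)\}$. □

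*Proof of Corollaries 2 and 3* Corollary 2 is Theorem 1 with $\bar F=F=G=\bar G$.

For Corollary 3, put $U_i=F(X_i)$ and $U_j'=G(Y_j)$. Both samples have average distribution $h$. Almost surely, no $X_i$ lies in a nondegenerate interval on which $F$ is constant, and likewise for the $Y_j$ and $G$. Since $G(x+\Delta(x))=F(x)$, we then have, for all $x\in S(F)$,

$$N_{\boldsymbol X}(x)=N_{\boldsymbol U}(F(x)),\qquad N_{\boldsymbol Y}(x+\Delta(x))=N_{\boldsymbol U'}(F(x)). \tag{11}$$

Statement (4) says that these two counts differ by at most $d$. So (4) coincides almost surely with $\{D(\boldsymbol U,\boldsymbol U')\le d\}$, and Theorem 1 applies. □

*Proof of Proposition 1* Take $F=G$ uniform. The test rejects when $N_{\boldsymbol Y}(X_1)\in\{0,1,n-1,n\}$. Under SRS this count is uniform on $\{0,\dots,n\}$, which gives the level $4/(n+1)$.

Let the ranker order a pair correctly when both values are below $\varepsilon$, and at random otherwise. Then $G_{[1:2]}(t)=t+a(t)$ and $G_{[2:2]}(t)=t-a(t)$, with $a(t)=t(\varepsilon-t)_+$. Define

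$$\psi(u,s)=nu(u^2-s)^{m-1}-(n-1)(u^2-s)^m.$$

One cycle has two observations below $t$ with probability $t^2-a^2$, and exactly one with probability $2t-2(t^2-a^2)$. Hence $P(N_{\boldsymbol Y}(t)\ge n-1)=\psi(t,a(t)^2)$. By symmetry, the rejection probability is

$$\int_0^1\big\{\psi(t,a(t)^2)+\psi(1-t,a(t)^2)\big\}\,\mathrm dt.$$

The SRS value is obtained by putting $a=0$. The derivative of $\psi(t,s)+\psi(1-t,s)$ with respect to $s$ equals $m$ at $(t,s)=(0,0)$, so it is positive near that point. For small $\varepsilon>0$, the integrand therefore exceeds its SRS value on $(0,\varepsilon)$ and equals it elsewhere. □

Theorems 2 and 3 use the following regrouping. Write $n=ck(k+1)$. The design with set size $k+1$ has $ck$ observations of each rank. For $r=1,\dots,k$, form a group containing

- $a_r=c(k+1-r)$ observations of rank $r$, and
- $b_r=cr$ observations of rank $r+1$.

Rank $s$ is used $c(k+1-s)+c(s-1)=ck$ times, so the groups partition the sample. Each group has size $L=c(k+1)=n/k$.

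The beta densities satisfy

$$(1-v)\,b_{r,k}(v)=\frac{k+1-r}{k+1}\,b_{r,k+1}(v),\qquad v\,b_{r,k}(v)=\frac r{k+1}\,b_{r+1,k+1}(v).$$

Together with (5), this gives

$$\frac{a_rF_{[r:k+1]}(x)+b_rwF_{[r+1:k+1]}(x)}{L}=\int_0^1P(X\le x\mid V=v)\,(1-v+wv)\,b_{r,k}(v)\,\mathrm dv. \tag{12}$$

At $w=1$ the right side is $F_{[r:k]}(x)$. So averaging within the groups produces exactly the design with set size $k$.

**Lemma 4** *Let $V$ have density $b_{r,k}$, let $w>0$, and put*

$$W=(k+1)\log(1-V+wV)-r\log w.$$

*Then $Ee^{-W}=1$. If $w\ne1$, then $W$ has a log-concave density.*

*Proof of Lemma 4* The substitution $u=wv/(1-v+wv)$ gives

$$b_{r,k}(u)\,\mathrm du=w^r(1-v+wv)^{-(k+1)}\,b_{r,k}(v)\,\mathrm dv.$$

Integration proves the first claim, which is a special case of the Markov–Krein identity.

For $w\neq1$, the variable $\log(1-V+wV)$ has density proportional to $|e^s-1|^{r-1}|e^s-w|^{k-r}e^s$ for $s$ between $0$ and $\log w$. For $C>0$, the second derivative of $\log|e^s-C|$ is $-Ce^s/(e^s-C)^2<0$. So this density is log-concave. □

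**Lemma 5** *Let $W$ be bounded with $Ee^{-W}=1$, and let $P(A)=1-\alpha>0$. Then $E(W\mid A)\ge\log(1-\alpha)$. If also $\alpha>0$ and $W$ has a log-concave density, then $E(W\mid A)\ge-\kappa(\alpha)$.*

*Proof of Lemma 5* Jensen's inequality gives $E(W\mid A)\ge-\log E(e^{-W}\mid A)\ge\log(1-\alpha)$.

A log-concave density has a convex cumulative hazard. So $W$ has the distribution of $\phi(\xi)$, where $\xi$ is standard exponential and $\phi$ is bounded, increasing and concave. Put $t=\log(1/\alpha)$. Among events of probability $1-\alpha$, the lower tail of $W$ minimizes the conditional mean. Hence

$$E(W\mid A)\ge E\big(\phi(\xi)\mid\xi\le t\big). \tag{13}$$

The conditional density $g_1(x)=e^{-x}1\{x\le t\}/(1-\alpha)$ has mean $\theta=\theta(\alpha)<1$. Let $g_2(x)=\theta^{-1}e^{-x/\theta}$, which has the same mean. The ratio $g_1/g_2$ increases on $[0,t]$ and vanishes beyond $t$. So $g_1-g_2$ is nonnegative on some interval $[s,t]$ with $s<t$, and nonpositive outside it.

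The difference between $\phi$ and its chord over $[s,t]$ has the same sign pattern. Affine functions integrate to zero against $g_1-g_2$. As in Karlin and Novikoff (1963), we conclude that

$$\int\phi\,g_1\ge\int\phi\,g_2. \tag{14}$$

Finally, Jensen's inequality under $g_2$ gives

$$0=\log\int e^{-\phi(x)}\frac{e^{-x}}{g_2(x)}\,g_2(x)\,\mathrm dx\ \ge\ -\int\phi\,g_2-(\theta-1-\log\theta).$$

Combining this with (13) and (14) proves the second claim. □

*Proof of Theorem 2* Consider first the events in part (b). Their probabilities are of the form (2) or, by (11), of the form (3). Apply Lemma 2 to each of the $k$ groups and use (12). Since $w_r^{-b_r}=(w_r^{-r/(k+1)})^L$, we obtain

$$\pi_{k+1}\ \ge\ \inf_{w_1,\dots,w_k>0}E_k\big(1_A\,e^{W/(k+1)}\big), \tag{15}$$

where

$$W=\sum_{r=1}^k\sum_{j=1}^L\big\{(k+1)\log(1-V_{rj}+w_rV_{rj})-r\log w_r\big\}.$$

Here $E_k$ refers to the design with set size $k$, and $V_{rj}$ is the concomitant of its $j$th measured unit of rank $r$. If both set sizes are raised, we also merge the groups of $\boldsymbol Y$. This adds to $W$ an independent sum of the same form, with its own weights.

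The $V_{rj}$ are independent, with densities $b_{r,k}$. By Lemma 4, $E_ke^{-W}=1$. Since convolution preserves log-concavity, $W$ either vanishes identically or has a log-concave density. For $\pi_k>0$, Jensen's inequality gives

$$E_k\big(1_Ae^{W/(k+1)}\big)\ge\pi_k\exp\frac{E_k(W\mid A)}{k+1}.$$

The second bound of Lemma 5, which is trivial when $W=0$, now proves (b). The first bound gives $\pi_{k+1}\ge\pi_k^{(k+2)/(k+1)}$ for the same events.

For a general band event, apply this last inequality conditionally on $\boldsymbol Y$. Then take expectations, using the convexity of $s\mapsto s^{(k+2)/(k+1)}$. This proves the inequality in (a).

It remains to show that the exponent is best possible. Take $F$ uniform and the ranking perfect, and for $\lambda>0$ let

$$A=\Big\{\sup_{0\le u\le1}\big|\sqrt n\,(\hat F(u)-u)-\lambda u(1-u)\big|\le1\Big\}.$$

This is a band event. By Lemma 1 of Ghosh and Tiwari (2007), $\sqrt n(\hat F-F)$ converges weakly to a continuous centred Gaussian process $\mathbb W_k$ with kernel

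$$K_k(u,v)=\min(u,v)-\frac1k\sum_{r=1}^kB_{r,k}(u)B_{r,k}(v).$$

We have $\int_0^1B_{r,k}=1-r/(k+1)$, $\sum_rB_{r,k}(u)=ku$ and $\sum_rrB_{r,k}(u)=ku+k(k-1)u^2/2$. It follows that $\zeta=\int_0^1\mathbb W_k$ satisfies

$$\operatorname{Cov}(\mathbb W_k(u),\zeta)=\frac{u(1-u)}{k+1},\qquad\operatorname{Var}\zeta=\frac1{6(k+1)}.$$

By the Cameron–Martin formula,

$$P\big(\sup_u|\mathbb W_k(u)-\lambda u(1-u)|\le1\big)=e^{-\lambda^2(k+1)/12}\,E\big(1\{\sup|\mathbb W_k|\le1\}\,e^{-\lambda(k+1)\zeta}\big).$$

The event on the right has positive probability, and $|\zeta|\le1$ on it. The same is true with strict inequalities. So, as $n\to\infty$, the upper and lower limits of $\log\pi_k$ are both $-\lambda^2(k+1)/12+O(\lambda)$ for large $\lambda$. Letting $\lambda\to\infty$ shows that $\log\pi_{k+1}/\log\pi_k$ comes arbitrarily close to $(k+2)/(k+1)$. □

*Proof of Theorem 3* By (11), we may work with the transformed observations $F(X_i)$ and $G(Y_j)$. Since $D^+$ takes finitely many values, it is enough to treat $\varphi(s)=n(s-\tau)_+$ for real $\tau$.

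Fix all observations except two from the first sample, located at $x$ and $x'$. Then $\varphi(D^+)$ has the form

$$K(x,x')=\Big(\max_t\big[1\{x\le t\}+1\{x'\le t\}+g(t)\big]\Big)_+,$$

where $g$ takes finitely many values. We claim that

$$\iint K\,\mathrm d\delta\,\mathrm d\delta\ge0 \tag{16}$$

for every finite signed measure $\delta$ of total mass zero.

Because $s_+=\int_0^1\lfloor s+u\rfloor_+\,\mathrm du$, we may assume that $g$ is integer valued. Let $m=(\max g)_+$, and define

$$C_0=\{x:g(t)=m\text{ for some }t\ge x\},\qquad C_1=\{x\notin C_0:g(t)=m-1\text{ for some }t\ge x\}.$$

Considering whether two, one or none of the points lie in $C_0$, we find

$$K(x,x')=m+1_{C_0}(x)+1_{C_0}(x')+1_{C_1}(x)1_{C_1}(x').$$

The integral in (16) is therefore $\delta(C_1)^2$, which proves the claim.

Now take group $r$ of the regrouping, and hold the distributions outside it fixed. Let $f(j)$ be the value of $E\varphi(D^+)$ when $j$ members of the group have distribution $F_{[r+1:k+1]}$ and the others have distribution $F_{[r:k+1]}$. Applying (16) to the difference of these two distributions shows that $f$ is convex.

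Hence $f(b_r)\le Ef(Z)$, where $Z$ is binomial with parameters $L$ and $b_r/L$. By (12) with $w=1$, the right side is the value of $E\varphi(D^+)$ when the group is i.i.d. from $F_{[r:k]}$. Treating the $k$ groups in turn proves the result for $D^+$. Reversing the order of the real line gives it for $D^-$. □
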